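# Recovering dynamics in Gaussian noise from sequential visibility graph motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horizontal visibility graph keeps only a small part of the order relations in a time series, yet its sequential motifs are widely used to classify dynamics. In this work we ask what the motif profiles of all sizes determine. For stationary processes described by an analytic family of transfer operators with a spectral gap, we prove that they determine the entire law up to an increasing change of variable. For these processes, motifs and ordinal patterns are therefore equivalent. We then consider a bounded signal with a spectral gap, such as the fully chaotic logistic map, observed through additive white Gaussian noise of any positive amplitude. Unless the signal is i.i.d., the profiles determine its law up to offset and scale, together with the noise-to-signal ratio. Both conclusions can fail without noise. Finally, we treat bounded signals in Gaussian noise whose time averages merely converge at a polynomial rate. Their law is determined by the profiles and the one-point distribution of the data, and their profiles are those of white noise only if the signal is i.i.d.

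## I. Introduction

Visibility algorithms turn a time series into a graph, so that dynamics can be studied with combinatorial tools [1,2]. Iacovacci and Lacasa [3] introduced a particularly economical description of this kind: the frequencies of the subgraphs induced on $n$ consecutive nodes of the horizontal visibility graph (HVG). They computed these motif profiles exactly for several Markovian dynamics. They also found that the profiles discriminate between processes even under heavy measurement noise. Each motif is a union of ordinal patterns [4], and they asked whether the two methods of analysis might be equivalent.

A count suggests otherwise. There are $n!$ ordinal patterns of size $n$, but fewer than $4^n$ motifs of series without ties [5]. Work on these graphs has mostly gone from the dynamics to the graph statistics [6–8]. In the other direction, the degree sequence determines the graph under mild conditions [9], the graph is closely tied to the merge tree of the series [10], and its block entropies have been compared with Lyapunov exponents [11]. These results leave open whether different dynamics must have different profiles.

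Here we answer this question for broad classes of noisy dynamics, using motifs of all sizes.

- For processes with analytic transfer operators and a spectral gap, the profiles determine the law up to an increasing change of variable (Theorem 1). No Markov property is needed.
- For a bounded, non-i.i.d. signal with a spectral gap, observed in Gaussian noise, they determine the signal law up to offset and scale, and the noise-to-signal ratio (Theorem 2).
- For bounded signals in Gaussian noise with only polynomial convergence of time averages, they determine the law once the one-point distribution is given (Theorem 3).

The idea is that the graph hides the height of a node but shows how long the node stays unsurpassed. Probabilities of long waiting times turn out to be moments of a measure on heights, up to exponentially small errors, and this moment problem can be inverted exactly.

We borrow the spectral description of escape rates [12] and the solution of the moment problem by Bernstein polynomials [13]. That Gaussian noise can make a signal identifiable after a known lossy nonlinearity goes back at least to [14]. Dependence has been used to separate a signal from unknown noise in [15], where the values of the data are observed.

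Section II fixes the definitions and shows how information is lost without noise. Section III proves the equivalence with ordinal patterns. Section IV deals with measurement noise, and Section V concludes. Two longer arguments are placed in the appendices.

## II. Visibility graphs and motifs

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a stationary real process without ties. Its HVG joins $i<j$ when $Y_t<\min(Y_i,Y_j)$ for all $i<t<j$.

**Definition** *(motif profile [3]).* The profile $\mathbf Z^n$ is the distribution of the labelled graph induced on the nodes $1,\dots,n$. Two processes have *the same profiles* if their $\mathbf Z^n$ agree for every $n$.

**Definition** *(horizon).* The horizon of node $i$ is $R_i=\min\{j>i:Y_j>Y_i\}$.

We will use the following facts.

- For an ergodic process, $\mathbf Z^n$ is the limit of the motif frequencies along a single series.
- All continuous i.i.d. processes have the same profiles, which we call *white*.
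- The profiles determine the law of the infinite graph. If $R_i$ is finite, it is the last neighbour of $i$. The processes in our theorems exceed every level infinitely often, so **their profiles determine the joint law of their horizons**.

The following example shows that some hypothesis is needed.

**Example 1.** Let $U_t$ be i.i.d. uniform on $[0,1]$, let $K\ge2$, and put
$$x_t=U_t-K\,\mathbf 1\{U_t<\min(U_{t-1},U_{t+1})\}.$$
Lowering local minima changes no edge, so $x$ has white profiles. However, $x$ is not i.i.d., and the ordinal pattern $x_5<x_4<x_2<x_1<x_3$ never occurs. Indeed, in this pattern $x_2$ is a local minimum and hence negative, while $x_4$ is not a local minimum and hence is nonnegative.

Throughout, $g$ and $\Phi$ are the standard normal density and distribution function. A tilde marks objects belonging to a second process.

## III. Theory

**Definition** *(regular process).* A stationary process $Y$ is *regular* if there are a complex Banach space $\mathcal B$, a vector $v\in\mathcal B$, a functional $\ell\in\mathcal B^*$ and bounded operators $L_y$, $y\in\mathbb R\cup\{\infty\}$, with the following properties.

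(a) For all $n\ge0$ and all $y_1,\dots,y_n$,
$$\mathbb P(Y_1\le y_1,\dots,Y_n\le y_n)=\ell(L_{y_n}\cdots L_{y_1}v).$$

(b) The map $y\mapsto L_y$ is real-analytic on $\mathbb R$ in operator norm, and $L_y\to L_\infty$ in norm as $y\to\infty$. Its derivative $D_y$ satisfies $\int_0^\infty\|D_y\|\,dy<\infty$.

(c) $\|L_\infty^n-v\otimes\ell\|=O(\theta^n)$ for some $\theta<1$, where $(v\otimes\ell)w=\ell(w)v$.

By (a) and (b), the joint distribution functions are analytic. Hence there are no ties, and the marginal distribution function $F$ is strictly increasing on $\mathbb R$. By (a) and (c), the process is mixing. Sections III C and IV show that the usual models of dynamical and measurement noise give regular processes.

### A. Two lemmas

The first lemma says that exponentially small errors in the moments do not affect a measure near the corner $(1,\dots,1)$.

**Lemma 1.** Let $m$ be a finite complex measure on $[0,1]^d$, and let $\theta<1$. Suppose that
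$$\Big|\int z_1^{n_1}\cdots z_d^{n_d}\,dm\Big|\le C\theta^{\min_j n_j}$$
for all integers $n_j\ge0$. Then $m$ vanishes on $(1-\delta,1]^d$ for some $\delta>0$.

**Proof.** Let $\varphi$ be continuous and supported in $(1-\delta,1]^d$. Its Bernstein polynomials
$$\sum_{i}\varphi(i/N)\prod_{j=1}^d\binom N{i_j}z_j^{i_j}(1-z_j)^{N-i_j}$$
converge uniformly to $\varphi$. Only terms with all $i_j>(1-\delta)N$ occur. After expansion, every exponent therefore exceeds $(1-\delta)N$, and the absolute values of the coefficients sum to at most
$$\|\varphi\|_\infty\Big(\sum_{l\le\delta N}\binom Nl2^l\Big)^d\le\|\varphi\|_\infty(2e/\delta)^{d\delta N}.$$
Choose $\delta$ with $(2e/\delta)^{d\delta}\theta^{1-\delta}<1$. Letting $N\to\infty$ gives $\int\varphi\,dm=0$. ∎

The second lemma allows analytic continuation along a change of variable that may itself fail to be analytic.

**Lemma 2.** Let $a:I\to J$ and $\tilde a:\tilde I\to J$ be increasing real-analytic bijections of open intervals. Let $\chi=\tilde a^{-1}\circ a$ act coordinatewise, and let $\Theta$ be real-analytic on $I^d\times\tilde I^d$. If $\Theta(y,\chi(y))=0$ on a nonempty open subset of $I^d$, then this holds on all of $I^d$.

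**Proof.** We can continue one variable at a time, so take $d=1$. Near a point $y_*$, write $a-a(y_*)=\alpha^p$ and $\tilde a-a(y_*)=\beta^q$. Here $\alpha,\beta$ are analytic local coordinates at $y_*$ and $\chi(y_*)$, and $p,q$ are odd. The graph of $\chi$ is parametrized by $\alpha=\tau^q$, $\beta=\tau^p$, and $\Theta$ is analytic in $\tau$. Thus the zeros of $\Theta(y,\chi(y))$ either do not accumulate at $y_*$ or fill a neighbourhood of it. The claim follows because $I$ is connected. ∎

### B. Relation with ordinal patterns

**Theorem 1.** For regular processes $Y$ and $\tilde Y$, the following are equivalent:

(i) they have the same HVG motif profiles;

(ii) they have the same ordinal pattern probabilities of every size;

(iii) $(\psi(Y_t))_t$ has the law of $\tilde Y$ for some increasing homeomorphism $\psi$ of $\mathbb R$.

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i). Assume (i).

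*Step 1: escape rates.* By (b), (c) and the analytic perturbation theory of a simple isolated eigenvalue [16], there are $u$ and $\theta<1$ such that, uniformly for $y\ge u$,
$$L_y^n=\lambda(y)^n\,v_y\otimes\ell_y+O(\theta^n),\qquad \ell(v_y)=\ell_y(v_y)=1. \tag{1}$$
Here $\lambda(y),v_y,\ell_y$ are analytic and tend to $1,v,\ell$ as $y\to\infty$. We may assume $|\lambda(y)|>\theta$ and $\ell_y(v)\ne0$. In particular,
$$\mathbb P(Y_1,\dots,Y_n\le y)=\ell_y(v)\lambda(y)^n+O(\theta^n).$$
It follows that $\lambda$ is real, positive and nondecreasing. The left side tends to zero by ergodicity, so $\lambda(y)<1$. Being analytic with limit $1$, the function $\lambda$ is strictly increasing.

Do the same for $\tilde Y$, and increase $u$ or $\tilde u$ so that $\lambda(u)=\tilde\lambda(\tilde u)$. From now on $\theta$ denotes this common value, which is still valid in (1). Put $\chi=\tilde\lambda^{-1}\circ\lambda$.

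*Step 2: two families of events.* Fix $k\ge0$ and $\mathbf n=(n_0,\dots,n_k)$. Starting at time $1$, lay out a marked node $a_k$ followed by $n_k$ unmarked nodes, then a marked node $a_{k-1}$ followed by $n_{k-1}$ unmarked nodes, and so on down to $a_0$ and its $n_0$ unmarked nodes. Let $b$ be the last time used, and define
$$E_{\mathbf n}=\{R_{a_j}>b\text{ for all }j\},\qquad E^+_{\mathbf n}=\{R_{a_j}>b+j\text{ for all }j\}.$$
Both probabilities are determined by the profiles.

Write $y_j=Y_{a_j}$. The event $E_{\mathbf n}$ says that $y_0<\dots<y_k$ and that the block following $a_j$ stays below $y_j$. The event $E^+_{\mathbf n}$ says in addition that $Y_{b+j}<y_j$ for $1\le j\le k$. Differentiating (a) in the marked coordinates gives
$$\mathbb P(E^+_{\mathbf n})=\int_{y_0<\dots<y_k}\ell\big(L_{y_k}\cdots L_{y_1}\;L_{y_0}^{n_0}D_{y_0}\cdots L_{y_k}^{n_k}D_{y_k}v\big)\,dy.$$
The formula for $\mathbb P(E_{\mathbf n})$ is the same without the initial factors $L_{y_k}\cdots L_{y_1}$.

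If $y_0\le u$, then $n_0$ consecutive data lie below $u$, so this region contributes $O(\theta^{n_0})$. On $\mathcal C=\{u<y_0<\dots<y_k\}$ we insert (1). The errors are integrable by (b), and we obtain
$$\begin{aligned}
\mathbb P(E_{\mathbf n})&=\int_{\mathcal C}\prod_j\lambda(y_j)^{n_j}\,c(y)\,dy+O(\theta^{\min n_j}),\\
\mathbb P(E^+_{\mathbf n})&=\int_{\mathcal C}\prod_j\lambda(y_j)^{n_j}\,c(y)G(y)\,dy+O(\theta^{\min n_j}),
\end{aligned}\tag{2}$$
where
$$c(y)=\ell_{y_k}(D_{y_k}v)\prod_{j=0}^{k-1}\ell_{y_j}(D_{y_j}v_{y_{j+1}}),\qquad G(y)=\ell(L_{y_k}\cdots L_{y_1}v_{y_0}).$$
Both $c$ and $G$ are analytic on $(u,\infty)^{k+1}$. The function $c$ is integrable and $G$ is bounded.

*Step 3: $c$ is nonzero almost everywhere.* It suffices to show that none of its factors vanishes identically. On the diagonal, $\ell_y(D_yv_y)=\lambda'(y)\not\equiv0$, which deals with the factors in the product.

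Suppose that $\ell_y(D_yv)\equiv0$. Then (2) with $k=0$ gives $\mathbb P(R_1>n+1)=O(\theta^n)$. By stationarity, however, $\sum_n\mathbb P(R_1>n+1)$ is the expected number of records in the sequence $Y_0,Y_{-1},Y_{-2},\dots$. This sequence is almost surely unbounded above, so the sum is infinite, a contradiction.

*Step 4: inversion.* Let $m$ be the image of $c(y)\,dy$ on $\mathcal C$ under the coordinatewise map $\lambda$. By (2) and Lemma 1, on a cube $(1-\delta,1]^{k+1}$ we have
$$m=\tilde m,\qquad (G\circ\lambda^{-1})\,m=(\tilde G\circ\tilde\lambda^{-1})\,\tilde m.$$
By Step 3, $|m|$ charges every nonempty open subset of $\lambda(\mathcal C)$. Continuity then gives $G(y)=\tilde G(\chi(y))$ on a nonempty open subset of $\mathcal C$. By Lemma 2 this identity holds on all of $(u,\infty)^{k+1}$, regardless of the order of the coordinates.

We can now let $y_0\to\infty$. Since $v_{y_0}\to v$ and $\tilde v_{\chi(y_0)}\to\tilde v$, property (a) gives
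$$\mathbb P(Y_j\le y_j,\ 1\le j\le k)=\mathbb P(\tilde Y_j\le\chi(y_j),\ 1\le j\le k)\qquad(y_j>u).$$
The case $k=1$ shows that $\chi$ agrees on $(u,\infty)$ with $\psi=\tilde F^{-1}\circ F$. Lemma 2, applied to $F$ and $\tilde F$, extends the identity to all of $\mathbb R^k$ with $\psi$ in place of $\chi$. As $k$ is arbitrary, (iii) follows. ∎

### C. Maps with dynamical noise

Consider the stationary solution of
$$Y_{t+1}=H(Y_{t-p+1},\dots,Y_t)+\sigma\xi_{t+1},\qquad\sigma>0, \tag{3}$$
with i.i.d. standard normal $\xi_t$. Assume that $H$ is real on $\mathbb R^p$ and extends to a bounded holomorphic function on some domain $\Omega=\{z:|\mathrm{Im}\,z_j|<\delta\text{ for all }j\}$.

**Corollary 1.** Within this class, the profiles determine $H$ and $\sigma$ up to an increasing affine change of the variable $Y$.

**Proof.** On the space of bounded holomorphic functions on $\Omega$, define
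$$T_yw(z)=\int_{-\infty}^y\sigma^{-1}g\big((s-H(z))/\sigma\big)\,w(z_2,\dots,z_p,s)\,ds.$$
This family is holomorphic for $y$ in a strip, and its derivative has Gaussian decay along $\mathbb R$. The real chain satisfies Doeblin's condition in $p$ steps, and $\|T_\infty^pw\|\le C\sup_{\mathbb R^p}|w|$. Hence $T_\infty^n$ converges exponentially in norm to $1\otimes\pi$, where $\pi$ is the stationary law. The joint distribution functions are $\pi(T_{y_1}\cdots T_{y_n}1)$, so the adjoints $L_y=T_y^*$ make $Y$ regular.

Given two such processes with the same profiles, Theorem 1 supplies $\psi$. Conditioning on the past shows that $\psi$ maps a normal law to a normal law. So $\psi$ is affine, and it matches the conditional means and variances. ∎

## IV. Robustness

We now turn to measurement noise. Let $x$ be a stationary signal with values in $[-M,M]$, and let
$$Y_t=x_t+\sigma\xi_t,\qquad\sigma>0, \tag{4}$$
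where the $\xi_t$ are i.i.d. standard normal and independent of $x$. Even when $x$ is a deterministic map, $Y$ is in general not Markovian.

### A. Signals with a spectral gap

**Definition** *(spectral gap).* The signal has a *spectral gap* if there are $\mathcal B,v,\ell$, an integer $r$, and a bounded linear map $h\mapsto L[h]$ from $C^r[-M,M]$ to the operators on $\mathcal B$, such that
$$\mathbb E\prod_{t=1}^nh_t(x_t)=\ell(L[h_n]\cdots L[h_1]v)$$
for all $n\ge0$ and all $h_t$, and $L[1]$ satisfies (c).

For an observable $\varphi$ of a map with transfer operator $\mathcal P$, one takes $L[h]w=\mathcal P((h\circ\varphi)\,w)$. The definition covers the following standard cases.

- *The fully chaotic logistic map.* Use the tent map, with $\varphi(\omega)=\sin^2(\pi\omega/2)$ and $\mathcal B=C^1[0,1]$. Then $\mathcal Pw(\omega)=\frac12[w(\omega/2)+w(1-\omega/2)]$, so $\|(\mathcal P^nw)'\|_\infty\le2^{-n}\|w'\|_\infty$, which gives (c).
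- *Other chaotic systems, with smooth observables and their physical measures.* These include mixing piecewise expanding interval maps [17], smooth mixing Anosov diffeomorphisms [18], and interval maps with an aperiodic Young tower with exponential tails [19].
- *Bounded functions of uniformly ergodic Markov chains.* Here $\mathcal B$ is the space of finite measures. This includes Example 1, through the chain $(U_{t-1},U_t,U_{t+1})$.

For any such signal, the process (4) is regular with $L_y=L[\Phi((y-\cdot)/\sigma)]$. Indeed, $y\mapsto\Phi((y-\cdot)/\sigma)$ is entire with values in $C^r[-M,M]$, it tends to $1$, and its derivative has Gaussian decay.

Theorem 1 leaves an unknown function $\psi$. The next lemma removes it. It is proved in Appendix I from classical results on composite entire functions.

**Lemma 3.** Let $F_1,F_2,\tilde F_1,\tilde F_2$ be distribution functions of compactly supported probability laws convolved with the standard normal law. If $F_1\ne F_2$ and $F_i=\tilde F_i\circ\psi$ on $\mathbb R$ for $i=1,2$, then $\psi$ is a translation.

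**Theorem 2.** Let $x$ and $\tilde x$ be bounded signals with a spectral gap, observed as in (4) with $\sigma,\tilde\sigma>0$. Then $Y$ and $\tilde Y$ have the same HVG motif profiles if and only if one of the following holds:

1. both signals are i.i.d.;
2. $(\tilde x_t/\tilde\sigma)_t$ has the law of $(x_t/\sigma+c)_t$ for some constant $c$.

**Proof.** Either condition clearly gives equal profiles. Conversely, suppose that the profiles agree and that one signal, say $x$, is not i.i.d. Rescale so that $\sigma=\tilde\sigma=1$, and let $\psi$ be given by Theorem 1.

The Gaussian characteristic function has no zeros, so $Y$ is not i.i.d. either. Hence there is an event $A=\{Y_1\le y_1,\dots,Y_n\le y_n\}$ that is not independent of $Y_{n+1}$. Let $F_1$ be the distribution function of $Y_{n+1}$, and let $F_2\neq F_1$ be its distribution function given $A$. Since $\xi_{n+1}$ is independent of $(x_{n+1},\mathbf 1_A)$, both have the form required in Lemma 3.

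Define $\tilde F_1,\tilde F_2$ in the same way, with thresholds $\psi(y_j)$. Then $F_i=\tilde F_i\circ\psi$, so $\psi(y)=y+c$. Thus $\tilde Y$ has the law of $Y+c$. Dividing the joint characteristic functions by those of the noise gives condition 2. ∎

Theorem 2 has several consequences, and one limitation.

- **The map is identified.** Suppose that $x_{t+1}=H(x_t)$ and that the signal is not constant. It is then not i.i.d. The profiles determine $H$ almost everywhere, together with its invariant measure, up to affine conjugacy. They also determine its Kolmogorov–Sinai entropy and the ratio $\sigma^2/\mathrm{Var}(x_0)$.
- **Noise can reveal a signal.** The profiles of Example 1 are white when $\sigma=0$. For every $\sigma>0$ they are not white, and they identify the signal.
- **The type of noise matters.** Theorem 2 fails for the uniform noise used in the simulations of [3]. If noise uniform on $[0,1]$ is added to Example 1, the lowered nodes remain local minima, and the graph is the same for every $K\ge2$.

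### B. Motifs of finite size

In compact linear families of signals, one motif size already suffices.

**Corollary 2.** Let $x^{(1)},\dots,x^{(d)}$ be bounded and jointly stationary. Suppose that $x^a=\sum_ia_ix^{(i)}$ has a spectral gap for every $a$ in a compact cube, and take $\sigma=1$. There is an $n_0$ such that, for $a,a'$ in the cube, equality of $\mathbf Z^{n_0}$ implies the alternative of Theorem 2 for $x^a$ and $x^{a'}$.

**Proof.** Each motif probability is the integral of $\mathbb E\prod_tg(y_t-x^a_t)$ over a fixed subset of $\mathbb R^n$, so it is analytic in $a$. The ring of functions real-analytic near a compact cube is Noetherian [20]. The components of $\mathbf Z^n(a)-\mathbf Z^n(a')$, $n\ge1$, therefore generate the same ideal as those with $n\le n_0$, for some $n_0$. Finally, $\mathbf Z^{n_0}$ determines the smaller profiles. ∎

### C. Signals that mix slowly or not at all

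The spectral gap excludes periodic, quasiperiodic and intermittent signals. To treat these, we assume only that there are $r$, $C$ and $0<\kappa\le1$ such that
$$\mathbb E\,\Big|\frac1n\sum_{t=1}^nh(x_t)-\mathbb Eh(x_0)\Big|\le C\|h\|_{C^r}\,n^{-\kappa} \tag{5}$$
for all $n$ and all $h\in C^r[-M,M]$.

Condition (5) holds for periodic signals with a random phase and for smooth observables of Diophantine rotations. By a variance estimate, it also holds whenever $|\mathrm{Cov}(h(x_0),h(x_n))|\le C\|h\|^2_{C^r}n^{-\beta}$ for some $\beta>0$. This includes smooth observables of Pomeau–Manneville maps with an invariant probability density [21], and of Hénon attractors at Benedicks–Carleson parameters [22].

**Theorem 3.** Let $x$ and $\tilde x$ be bounded stationary signals satisfying (5), observed as in (4) with $\sigma,\tilde\sigma>0$. Suppose that $Y_0$ and $\tilde Y_0$ have the same distribution, and that $Y$ and $\tilde Y$ have the same HVG motif profiles. Then $\sigma=\tilde\sigma$, and $x$ and $\tilde x$ have the same law.

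In particular, at every $\sigma>0$, the profiles of $Y$ are white if and only if $x$ is i.i.d.

The first assertion is proved in Appendix II. The second follows by taking for $\tilde x$ the i.i.d. signal with the marginal of $x$, and $\tilde\sigma=\sigma$. Thus comparison with white profiles, as in the randomness test of [3], detects every non-i.i.d. signal in this class at some motif size.

## V. Conclusions

Although the HVG discards most order relations, its law loses nothing beyond a monotone rescaling for regular processes. This gives a positive answer, for that class, to the question in [3] on the equivalence with ordinal patterns. Example 1 gives a negative answer in general.

For bounded, non-i.i.d. signals with a spectral gap, Gaussian measurement noise removes even the monotone ambiguity, leaving only offset and scale. In this model, any noise level beyond which a signal becomes undetectable reflects the finite length of the series or of the motifs.

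These are identifiability results. The proofs use rare events and analytic continuation, and they give no bound on the sample size needed or on $n_0$ in Corollary 2. We also do not know whether the one-point distribution can be dropped from Theorem 3, with the conclusion replaced by that of Theorem 2.

## Appendix I: proof of Lemma 3

We use three classical facts.

(F1) An entire function of exponential type that is $O(e^{-cy^2})$ on the positive axis, with $c>0$, vanishes identically [23, Ch. 5].

(F2) If $\Theta$ and $\alpha$ are nonconstant entire functions and $\Theta\circ\alpha$ has finite order, then $\alpha$ is a polynomial or $\Theta$ has order zero (Pólya [24]).

(F3) A nonconstant entire function of order less than $1/2$ has unbounded minimum modulus on the circles $|z|=R$ (Wiman; see [23, Ch. 3]).

The $F_i$ are entire, and $F_i'(z)=e^{-z^2/2}A_i(z)$ with $A_i$ of exponential type. So $F_1$ has finite order. It tends to $1$ as $z\to\infty$ in the sector $|\arg z|\le\pi/5$, and to $0$ in the opposite sector. The same holds for $\tilde F_1$. Since both have positive derivative on $\mathbb R$, the map $\psi=\tilde F_1^{-1}\circ F_1$ is real-analytic with $\psi'>0$.

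*Step 1: a common factor.* (For related factorizations see [25].) Let $S$ be the space of all irreducible germs of analytic curves in $\mathbb C^2$. The local normalizations of these germs are charts that make $S$ a Hausdorff one-dimensional complex manifold. The map sending a germ to its centre is holomorphic, and every nonconstant holomorphic map $\mathbb C\to\mathbb C^2$ lifts through it.

The lifts of $(F_1,F_2)$ at $y$ and of $(\tilde F_1,\tilde F_2)$ at $\psi(y)$ agree for real $y$. Both lifts therefore land in one component of $S$. The universal cover of this component receives a nonconstant map from $\mathbb C$, so it is not the disc. It carries a nonconstant holomorphic function, so it is not the sphere. By uniformization it is $\mathbb C$.

Lifting again with compatible base points, we obtain entire functions $\Theta_1,\Theta_2,\alpha,\tilde\alpha$ such that
$$F_i=\Theta_i\circ\alpha,\qquad\tilde F_i=\Theta_i\circ\tilde\alpha,\qquad\alpha=\tilde\alpha\circ\psi\ \text{ on }\mathbb R.$$

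*Step 2: $\alpha$ is a polynomial.* Suppose not. By (F2) and (F3), $|\Theta_1|>1$ on arbitrarily large circles. Since $0<F_1<1$ on $\mathbb R$, the connected set $\alpha(\mathbb R)$ avoids these circles and is bounded.

The limit set of $\alpha(y)$ as $y\to+\infty$ is connected and lies in the discrete set $\Theta_1^{-1}(1)$. It is therefore a single point $b$. The zero of $\Theta_1-1$ at $b$ has finite order, and $1-F_1$ has Gaussian decay. Hence $\alpha(y)-b=O(e^{-cy^2})$ for some $c>0$.

Now $A_2/A_1=(\Theta_2'/\Theta_1')\circ\alpha$, and either $\Theta_2'/\Theta_1'$ or its reciprocal is holomorphic at $b$. So a nontrivial linear combination of $A_1$ and $A_2$ is $O(e^{-c'y^2})$ for some $c'>0$. By (F1) it vanishes. The probability densities $F_1'$ and $F_2'$ are then proportional, hence equal, a contradiction.

*Step 3: $\alpha$ has degree one.* Suppose that its degree is $d\ge2$. There is a $d$-th root of unity of the form $-e^{2i\beta}$ with $0\le\beta\le\pi/6$. Near infinity, $\alpha$ is the $d$-th power of a local coordinate. So for large $z$ there is a point $z^*=-e^{2i\beta}z+O(1)$ with $\alpha(z^*)=\alpha(z)$.

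Let $z\to\infty$ along $\arg z=-\beta$. Then $F_1(z)\to1$ and $F_1(z^*)\to0$, although $F_1(z)=F_1(z^*)$. This is a contradiction.

Since $\tilde F_1\neq\tilde F_2$, Steps 2 and 3 also apply to $\tilde\alpha$. Thus $\psi$ is affine. Its slope is $1$, because $\log(1-F_1(y))$ and $\log(1-\tilde F_1(y))$ are both asymptotic to $-y^2/2$. ∎

## Appendix II: proof of Theorem 3

Since $\log\mathbb P(Y_0>y)\sim-y^2/(2\sigma^2)$, we have $\sigma=\tilde\sigma$, and we take both equal to $1$. We use common values of $M,r,\kappa$ for the two signals.

Let $f$ be the common density of $Y_0$ and $\tilde Y_0$. Introduce the variable $s=-\log\mathbb P(Y_0>y)\in(0,\infty)$. Then $f(y)\,dy=e^{-s}ds$, and $s=y^2/2+O(y)$ as $y\to\infty$. For $|x|\le M$,
$$g(y-x)/f(y)\le w(s):=Ce^{2M|y|}.$$
The function $w$ is integrable on $(0,1]$ and is $e^{O(\sqrt s)}$ for $s\ge1$.

Fix $k\geq1$, and define
$$q(s)=\mathbb E\prod_{j=1}^k\frac{g(y_j-x_j)}{f(y_j)},$$
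extended by zero outside $(0,\infty)^k$. Put $\Delta=q-\tilde q$. Let $Q$ and $Q'$ be the cubes centred at $(k,k-1,\dots,1)$ with half-widths $1/4$ and $1/8$. Below, $\Lambda\to\infty$, and $c$ denotes positive constants independent of $\Lambda$.

*Step 1: the profiles determine a convolution of $q$.* Let $b\in\Lambda Q$, $n_j=\lceil e^{b_j}\rceil$ and $\gamma(u)=\exp(u-e^u)$. We claim that, uniformly in $b$,
$$e^{b_1+\dots+b_k}\,\mathbb P(R_j>k+n_k+\dots+n_j,\ 1\le j\le k)=(q*\gamma^{\otimes k})(b)+O(e^{-c\Lambda}). \tag{6}$$

The event says that $Y_1>\dots>Y_k$, and that the following blocks $I_k,\dots,I_1$, of lengths $n_k,\dots,n_1$, stay below $Y_k,\dots,Y_1$ respectively. Conditioning on the signal, we write the left side as
$$\int_{s_1>\dots>s_k}\mathbb E\prod_j\frac{g(y_j-x_j)}{f(y_j)}\,W_j\,e^{b_j-s_j}\,ds,\qquad W_j=\prod_{t\in I_j}\Phi(y_j-x_t).$$
The convolution in (6) is the same integral without the ordering, and with $W_j$ replaced by $W_j^0=\exp(-e^{b_j-s_j})$.

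Both $W_j$ and $W_j^0$ are at most $B_j=\exp(-e^{b_j}[1-\Phi(y_j+M)])$. This bound increases with $s_j$, and $1-\Phi(y+M)=e^{-s+O(\sqrt s)}$ for $s\geq1$. For $s_j\le b_j-\Lambda^{2/3}$, it is therefore smaller than every exponential in $-\Lambda$. Splitting the integral at that point gives, for fixed $\eta>0$,
$$\int_0^\infty wB_je^{b_j-s}ds\le e^{o(\Lambda)},\qquad\int_{|s-b_j|>\eta\Lambda}wB_je^{b_j-s}ds\le e^{-\eta\Lambda+o(\Lambda)}.$$
Take $\eta=\kappa/(2k+4)$. Up to an error $O(e^{-c\Lambda})$, both integrals can be restricted to the region where $|s_j-b_j|\le\eta\Lambda$ for all $j$. There the ordering is automatic.

In this region, the function $h=-\log\Phi(y_j-\cdot)$ satisfies
$$\|h\|_{C^r}\le e^{-s_j+o(\Lambda)},\qquad |\mathbb Eh(x_0)-e^{-s_j}|\le e^{-2s_j+o(\Lambda)}.$$
Using (5) and $b_j\ge3\Lambda/4$, we find
$$\mathbb E|W_j-W^0_j|\le\mathbb E\,\Big|\sum_{t\in I_j}h(x_t)-e^{b_j-s_j}\Big|\le e^{(2\eta-3\kappa/4)\Lambda+o(\Lambda)}.$$
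Integration against $\prod_jw(s_j)e^{b_j-s_j}$ over the region costs a factor at most $e^{k\eta\Lambda+o(\Lambda)}$. The resulting error is at most $e^{-\kappa\Lambda/4+o(\Lambda)}$, which proves (6).

Equality of the profiles now gives
$$\Delta*\gamma^{\otimes k}=O(e^{-c\Lambda})\quad\text{on }\Lambda Q. \tag{7}$$
The bounds on $w$ also give $|\Delta*\gamma^{\otimes k}(b)|\le C\exp(C\sum_j\sqrt{|b_j|})$ for every $b\in\mathbb R^k$.

*Step 2: deconvolution.* For small $\varepsilon>0$, set
$$K(u)=e^{-u^2/2}\,\frac{\sin(\varepsilon\Lambda u)}{\pi u}.$$
The relevant Fourier transforms are $\hat K=\mathbf 1_{[-\varepsilon\Lambda,\varepsilon\Lambda]}*g$ and $\hat\gamma(\omega)=\Gamma(1-i\omega)$. The function $1/\hat\gamma$ is entire, and is $O(e^{2|\omega|})$ for $|\mathrm{Im}\,\omega|\le1$.

Define $\rho$ by $\hat\rho=\hat K/\hat\gamma$, so that $\rho*\gamma=K$. Moving the inversion contour to $\mathrm{Im}\,\omega=\pm1$ gives $|\rho(u)|\le Ce^{2\varepsilon\Lambda-|u|}$.

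Convolve $\Delta*\gamma^{\otimes k}$ with $\rho^{\otimes k}$ at a point of $\Lambda Q'$. Use (7) when all $|u_j|\le\Lambda/8$, and the global bound otherwise. For a sufficiently small fixed $\varepsilon$, this yields
$$\Delta*K^{\otimes k}=O(e^{-c\Lambda})\quad\text{on }\Lambda Q'. \tag{8}$$

*Step 3: removing $K$.* As $y\to\infty$,
$$\frac{g(y+z/y-x)}{g(y-x)}\to e^{-z},$$
uniformly for $|x|\le M$ and locally uniformly for $z\in\mathbb C$. Averaging over $x$ and integrating gives
$$f(y+z/y)/f(y)\to e^{-z},\qquad s(y+z/y)-s(y)\to z.$$
By Rouché's theorem, $y(s)$ extends holomorphically to $|\mathrm{Im}\,s|\le2$ for large $\mathrm{Re}\,s$, with $y(s)-y(\mathrm{Re}\,s)=O(1/y(\mathrm{Re}\,s))$. Hence $\Delta$ is holomorphic and of size at most $e^{O(\sqrt\Lambda)}$ when $\mathrm{Re}\,s\in\Lambda Q$ and all $|\mathrm{Im}\,s_j|\le1$.

Let $\varphi$ be holomorphic and bounded by $A$ on the rectangle $|\mathrm{Re}\,u|\le\Lambda/8$, $|\mathrm{Im}\,u|\le1$. Split the sine in $K$ into two exponentials, and move their contours to $\mathrm{Im}\,u=\pm1$. The pole at zero gives
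$$\int_{-\Lambda/8}^{\Lambda/8}\varphi(u)K(u)\,du=\varphi(0)+O\big(A(e^{-\varepsilon\Lambda}+e^{-\Lambda^2/128})\big).$$
Apply this in each variable of (8), using $\|K\|_1=O(\Lambda)$. The region where some $|u_j|>\Lambda/8$ is negligible because of the Gaussian factor in $K$. We conclude that
$$\Delta=O(e^{-c\Lambda})\quad\text{on }\Lambda Q'. \tag{9}$$

*Step 4: conclusion.* Let $\mu$ and $\tilde\mu$ be the laws of the first $k$ values of the two signals. Then
$$P(y):=\int e^{x\cdot y-|x|^2/2}\,d(\mu-\tilde\mu)(x)=\Delta(s)\prod_j\frac{f(y_j)}{g(y_j)}.$$
The function $P$ is entire of exponential type, and $f(y)/g(y)\le e^{M|y|}$.

Take $a\in(0,\infty)^k$ with $(a_j^2/2)_j$ in the interior of $Q'$. For large $\zeta$, the point $y=\zeta a$ corresponds to a point $s\in\zeta^2Q'$. By (9), $P(\zeta a)=O(e^{-c\zeta^2})$, so $P(\zeta a)=0$ for all $\zeta$ by (F1).

These points $a$ form an open set, so $P\equiv0$. Uniqueness of the Laplace transform gives $\mu=\tilde\mu$. As $k$ is arbitrary, the signals have the same law. ∎

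## References

[1] L. Lacasa, B. Luque, F. Ballesteros, J. Luque and J. C. Nuño, Proc. Natl. Acad. Sci. USA **105**, 4972 (2008).

[2] B. Luque, L. Lacasa, F. Ballesteros and J. Luque, Phys. Rev. E **80**, 046103 (2009).

[3] J. Iacovacci and L. Lacasa, *Sequential visibility-graph motifs*, Phys. Rev. E **93**, 042309 (2016); arXiv:1512.00297.

[4] C. Bandt and B. Pompe, Phys. Rev. Lett. **88**, 174102 (2002).

[5] M. Juhnke-Kubitzke, D. Köhne and J. Schmidt, *Counting horizontal visibility graphs*, arXiv:2111.02723.

[6] L. Lacasa, Nonlinearity **27**, 2063 (2014); arXiv:1402.5368.

[7] J. Iacovacci and L. Lacasa, *Sequential motif profile of natural visibility graphs*, arXiv:1605.02645.

[8] W.-J. Xie, R.-Q. Han and W.-X. Zhou, *Tetradic motif profiles of horizontal visibility graphs*, arXiv:1811.03794.

[9] B. Luque and L. Lacasa, *Canonical horizontal visibility graphs are uniquely determined by their degree sequence*, arXiv:1605.05222.

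[10] C. Stephen, *Horizon visibility graphs and time series merge trees are dual*, arXiv:1906.08825.

[11] L. Lacasa and W. Just, *Visibility graphs and symbolic dynamics*, arXiv:1704.06467.

[12] G. Keller and C. Liverani, J. Stat. Phys. **135**, 519 (2009).

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, 1971), Ch. VII.

[14] E. Masry and S. Cambanis, IEEE Trans. Inf. Theory **26**, 50 (1980).

[15] É. Gassiat, S. Le Corff and L. Lehéricy, *Deconvolution with unknown noise distribution is possible for multivariate signals*, arXiv:2006.14226.

[16] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966), Ch. VII.

[17] V. Baladi, *Positive Transfer Operators and Decay of Correlations* (World Scientific, 2000).

[18] S. Gouëzel and C. Liverani, Ergodic Theory Dynam. Systems **26**, 189 (2006).

[19] L.-S. Young, Ann. of Math. **147**, 585 (1998).

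[20] J. Frisch, Invent. Math. **4**, 118 (1967).

[21] L.-S. Young, Israel J. Math. **110**, 153 (1999).

[22] M. Benedicks and L.-S. Young, Astérisque **261**, 13 (2000).

[23] R. P. Boas, *Entire Functions* (Academic Press, 1954).

[24] G. Pólya, J. London Math. Soc. **1**, 12 (1926).

[25] A. Eremenko and L. A. Rubel, Adv. Math. **124**, 334 (1996).
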